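\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Finite-Sample Guarantees for the Moderate Deviation Stopping Rule with Symmetric Sample Differences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask whether the sequential stopping rule of the moderate deviation regime controls the probability of incorrect selection before any limit is taken. We assume only that the difference between the two systems is symmetric about its center, as it is whenever two independent systems differ by a shift. No moments are required. We show that adding $40\log(1/\alpha)$ to the required sample size keeps the probability of incorrect selection below $\alpha$, for every such distribution, every indifference zone and every $\alpha\le0.1$. For small $\alpha$, the number $40$ can be replaced by $5/3$, and by nothing smaller. We also find, up to constant factors, the worst-case error of the rule without this correction. The rule that uses the true variance, and the rule that stops each system separately, admit no such guarantee.
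\end{abstract}

\section{Introduction}\label{sec:intro}

A ranking and selection (R\&S) procedure for two systems must keep the probability of incorrect selection (PIS) below $\alpha$ whenever the systems differ by at least $\delta$. For general sample distributions, Dong and Zhu \cite{DZ} derive sampling rules from three limits. In their moderate deviation regime, $\alpha$ and $\delta$ vanish together, and one samples until $n$ exceeds $2\log(1/\alpha)/\delta^2$ times the estimated variance. They observe that only their large deviation rule has a pre-limit guarantee. That rule, however, requires the rate function to be known.

In this paper, we ask whether the moderate deviation stopping rule also has a pre-limit guarantee. Some restriction is needed, since no procedure works for all distributions with a finite mean \cite{BS,GJ}. We assume that the paired differences are symmetric about their center, and we use their sample variance, as in \cite{KN}. The answer is then yes, after adding to the sample size a term that depends on $\alpha$ alone. We give an explicit term in \S\ref{sec:explicit}, and show in \S\ref{sec:sharp} that the smallest one is asymptotic to $\frac53\log(1/\alpha)$. In \S\ref{sec:floor} we treat the uncorrected rule. There we find a threshold at $\beta=2/5$, inside the range $1/3<\beta<1/2$ of rates studied in \cite{DZ}.

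Stopping rules based on the sample variance have mostly been justified by sending $\delta$ to zero for a fixed distribution \cite{CR,RSS,GW}. Blanchet, Glynn and Yang \cite{BGY} recently extended this theory to infinite variance. The closest pre-limit result is due to Simons \cite{Simons}: for Gaussian samples, a finite number of additional observations, depending only on the confidence level, restores the nominal coverage. The Gaussian theory rests on the independence of the sample mean and the sample variance, which fails for other distributions. (This independence is also invoked in the proof of Theorem 5 of \cite{DZ}. We do not use that theorem.) Beyond the Gaussian case, guaranteed procedures based on sample means typically require a known bound on the range \cite{MSA}, on a moment \cite{GJ}, or on the kurtosis \cite{HJLO}.

Symmetry has long been used for inference at a fixed sample size. Efron \cite{Efron} showed, by conditioning on the absolute values of the observations, that self-normalized sums obey a Gaussian-type tail bound under symmetry alone; see also \cite{Pinelis}. The martingale form of this bound \cite{dlP,RGVS} leads to confidence sequences \cite{HRMS}, which can be stopped at any time. They must pay an iterated logarithm, which inflates the leading term of the sample size. Order statistics also give guaranteed intervals of bounded length for the center \cite{Farrell}.

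To our knowledge, no analogue of Efron's bound has been established for the classical stopping rule itself. Conditioning is not enough here. Efron's bound holds for any independent symmetric observations, and we show in \S\ref{sec:compare} that in this generality the stopping rule can err with probability $1/2$. Our proofs compare the stopping time with a later time that depends on the absolute values only. They use the common distribution of the samples to show that the second time tends to follow soon after the first.

\section{The Guarantee and Its Cost}\label{sec:main}

Let $(X_{1,k},X_{2,k})$, $k\ge1$, be i.i.d.\ pairs of outputs. We suppose that system 1 is better by $\Delta\ge\delta$, and write
$$X_{1,k}-X_{2,k}=\Delta-Y_k,$$
where the $Y_k$'s are copies of a random variable $Y$.

\begin{assumption}\label{ass:sym}
$Y$ and $-Y$ have the same distribution.
\end{assumption}

Assumption \ref{ass:sym} holds in each of the following cases. i) The systems are independent and differ by a shift; their common shape may be skewed or heavy tailed. ii) More generally, $(X_{1,k},X_{2,k}+\Delta)$ is exchangeable, which allows dependence within a pair. iii) The systems are independent and each is symmetric, with possibly different shapes.

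Let $\bar Y(n)$ and $S^2(n)$ be the sample mean and the unbiased sample variance of $Y_1,\dots,Y_n$. Note that $S^2(n)$ can be computed without knowing $\Delta$. Throughout, $h:=\log(1/\alpha)$. For a real $c\ge0$ and an integer $m\ge2$, we define
\begin{equation}\label{eq:rule}
N:=\inf\left\{n\ge m:\ n\ge \frac{2hS^2(n)}{\delta^2}+c\right\},
\end{equation}
and select the system with the larger sample mean at time $N$. The choice $c=0$, $m=\lceil1/\delta\rceil$ gives the moderate deviation rule of \cite{DZ}, with $S^2(n)$ in place of the sum of the two sample variances.

Counting ties as errors, the PIS is largest when $\Delta=\delta$. It then equals
$$p:=P\left(N<\infty,\ \bar Y(N)\ge\delta\right).$$
We denote by $p^*(\alpha,c,m)$ the supremum of $p$ over all distributions satisfying Assumption \ref{ass:sym}. By scaling, $p^*$ does not depend on $\delta$, and we take $\delta=1$ in all proofs. The letter $C$ denotes an absolute constant that may change from line to line.

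We next introduce the notation used in the proofs. Let
$$U_n:=\sum_{k=1}^nY_k,\qquad V_n:=\sum_{k=1}^nY_k^2,\qquad B(n):=\frac{(n-1)(n-c)}{2h},\qquad n_0:=\max\{m,\lceil c\rceil\}.$$
Then
$$N=\inf\{n\ge n_0: V_n\le B(n)+n\bar Y(n)^2\}\ \le\ T:=\inf\{n\ge n_0:V_n\le B(n)\}.$$
For integers $j\ge0$,
\begin{equation}\label{eq:slope}
B(n+j)\ge B(n)+b_nj,\qquad\mbox{where } b_n:=\frac{2n-c}{2h}.
\end{equation}
If $N=n$ and $v:=2h\bar Y(n)^2>0$, then
\begin{equation}\label{eq:stop}
2hV_n\le n(n-c+v),\qquad\mbox{and so}\qquad \frac{U_n^2}{V_n}\ge\frac{nv}{n-c+v}.
\end{equation}
The last expression is nondecreasing in $v$ and in $c$.

Let $\mathcal G$ be the $\sigma$-field generated by all the $|Y_k|$'s. The time $T$ is $\mathcal G$-measurable. We may write $Y_k=\epsilon_k|Y_k|$, where the $\epsilon_k$'s are i.i.d.\ fair signs independent of $\mathcal G$. Hoeffding's inequality then gives, for $w>0$,
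\begin{equation}\label{eq:hoeff}
P\left(U_n>0,\ U_n^2\ge wV_n\mid\mathcal G\right)\le e^{-w/2}.
\end{equation}

\subsection{An Explicit Correction}\label{sec:explicit}

The following theorem gives the pre-limit guarantee.

\begin{theorem}\label{th:explicit}
If $\alpha\le0.1$ and $c\ge40\log(1/\alpha)$, then $p^*(\alpha,c,m)\le\alpha$ for every $m\ge2$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{th:explicit}]
We have $h>2.3$. For $n\ge n_0$, let $t=n/(40h)\ge1$ and $\nu=1-c/(2n)\in[1/2,1]$, so that $b_n=\nu n/h$. Set
$$\ell_n=4h+2\log t,\qquad w_n=2h+2\ell_n,\qquad \xi_n=\frac{2.01(2h+\ell_n)}{n},\qquad q_n=\log E\left[e^{\xi_n(1-Y^2/b_n)}\right].$$
We call $n$ \emph{regular} if $q_n\ge2h/n$. This is a deterministic property of $n$.

\medskip\noindent\emph{Step 1: discarding two kinds of errors.}
By \eqref{eq:hoeff}, an error at time $n$ with $U_n^2\ge w_nV_n$ has probability at most $\alpha e^{-\ell_n}$.

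Consider next an error at time $n$ with $U_n^2<w_nV_n$. Since $4\log t\le23+0.092t\le 10h+0.04ht$, we have $w_n\le c/2+n/1000$, and hence $n-w_n\ge0.998\nu n$. By \eqref{eq:stop},
$$v<\frac{w_n(n-c)}{n-w_n}\qquad\mbox{and}\qquad n-c+v\le\frac{n(n-c)}{n-w_n}.$$
As $n-c\le\nu^2n$, it follows that
\begin{equation}\label{eq:near}
2h\bar Y(n)^2\le1.003\,\nu w_n\qquad\mbox{and}\qquad V_n\le0.502\,nb_n.
\end{equation}
If $n$ is not regular, Chernoff's bound gives
$$P(V_n\le0.502\,nb_n)\le\exp(nq_n-0.498\,n\xi_n)\le e^{-\ell_n}.$$
This event belongs to $\mathcal G$. Any error at time $n$ has $v\ge2h$, and thus $U_n^2\ge2hV_n$ by \eqref{eq:stop} and $c\ge2h$. Its conditional probability given $\mathcal G$ is therefore at most $\alpha$. So if $n$ is not regular, errors of this second kind also have probability at most $\alpha e^{-\ell_n}$.

Let $\mathcal E$ be the event that an error occurs, $N$ is regular, and $U_N^2<w_NV_N$. Since $\sum_{n\ge n_0}e^{-\ell_n}\le(1+40h)\alpha^4\le0.1\alpha$,
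\begin{equation}\label{eq:E}
P(\mathcal E)\ge p-0.2\alpha^2.
\end{equation}

\noindent\emph{Step 2: an exponential bound.}
Define
$$M:=\exp\left(\frac{2hU_N}{T-c/2}\right)\ \mbox{ if }T<\infty,\qquad M:=1\ \mbox{ if }T=\infty.$$
Condition on $\mathcal G$, with $T<\infty$. Then $\lambda=2h/(T-c/2)$ is a constant, $e^{\lambda U_j}$ is a submartingale in the signs, and $N\le T$ is a bounded stopping time. Hence
$$E[M\mid\mathcal G]\le E[e^{\lambda U_T}\mid\mathcal G]\le e^{\lambda^2V_T/2}\le e^h,$$
because $2hV_T\le T(T-c)\le(T-c/2)^2$. Thus $E[M]\le1/\alpha$.

\medskip\noindent\emph{Step 3: the value of $M$ after an error.}
Condition on $Y_1,\dots,Y_n$, on the event $\mathcal E\cap\{N=n\}$, and write $y=\bar Y(n)$. Let
$$W_j=b_nj-(V_{n+j}-V_n),\qquad \tau=\inf\{j\ge0:W_j\ge ny^2\}.$$
As $V_n\le B(n)+ny^2$, \eqref{eq:slope} gives $T\le n+\tau$. The process $\exp(\xi_nW_j/b_n-q_nj)$ is a martingale. Up to time $\tau$ we have $W_j\le ny^2+b_n$. Since $q_n>0$, the stopped martingale is bounded and tends to zero on $\{\tau=\infty\}$. Optional stopping yields
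$$E[e^{-q_n\tau}\mid Y_1,\dots,Y_n]\ge\exp\left(-\xi_n(1+hy^2/\nu)\right).$$
For finite $\tau$, the inequality $y/s\ge2\sqrt y-s$ and the regularity of $n$ give
$$\log M\ge\frac{2hy}{\nu+\tau/n}\ge2h(2\sqrt y-\nu)-q_n\tau.$$
Since $2h(1-\nu)=hc/n\ge h/t$, we obtain $E[M\mid Y_1,\dots,Y_n]\ge\exp(2h+f(y))$, where
$$f(y):=4h(\sqrt y-1)+\frac ht-\xi_n\left(1+\frac{hy^2}{\nu}\right).$$

By \eqref{eq:near}, $1\le y\le y_n$, where $2hy_n^2=1.003\nu w_n$. The function $f$ is concave, so it suffices to bound it at the two endpoints. As $2.01(1+2h)/(40h)\le1/8$,
$$f(1)\ge\frac ht-\frac{6h+2\log t}{8t}=\frac{h-\log t}{4t}\ge-\frac{\alpha}{4e}.$$
At the other endpoint, $y_n^2\ge2.5$, so $4(\sqrt{y_n}-1)\ge1$. Using $1+s\log t\le t^s$ and $h>2.3$, we also have $\xi_n\le0.302\,t^{-0.85}$ and $1+0.502w_n\le5.46\,h\,t^{0.18}$. Therefore
$$f(y_n)\ge h\left(1+t^{-1}-1.65\,t^{-1/2}\right)\ge0.$$
We conclude that $E[M;\mathcal E]\ge\alpha^{-2}(1-0.1\alpha)P(\mathcal E)$.

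\medskip\noindent\emph{Step 4: conclusion.}
The event $\mathcal R=\{N=\infty\}\cup\{N<\infty,|\bar Y(N)|<1\}$ is disjoint from $\mathcal E$ and has probability $1-2p$. Reversing all the signs preserves $\mathcal R$ and turns $M$ into $1/M$. Hence $E[M;\mathcal R]=E[(M+1/M)/2;\mathcal R]\ge1-2p$. Together with \eqref{eq:E} and Steps 2 and 3, this gives
$$\frac1\alpha\ge\frac{(1-0.1\alpha)(p-0.2\alpha^2)}{\alpha^2}+1-2p.$$
The right side is increasing in $p$. At $p=\alpha$ it is at least $1/\alpha-0.3+0.8$. Thus $p<\alpha$.
\end{proof}

The sampling cost is bounded by a standard argument in the style of \cite{CR}. The proofs of all lemmas are in Appendix \ref{app}.

\begin{lemma}\label{lm:size}
If $E|Y|<\infty$, or if $Y$ is Cauchy, then $N<\infty$ almost surely. If $\sigma^2=E[Y^2]<\infty$ and $m=2$, then
$$E[N]\le\frac{2\sigma^2\log(1/\alpha)}{\delta^2}+c+3.$$
\end{lemma}

The first term is the sample size that the moderate deviation regime prescribes when $\sigma^2$ is known. For example, take two independent shifted unit exponentials, $\delta=0.1$ and $\alpha=0.05$. The first term is about $1198$, and the guarantee adds at most $123$ pairs on average. The figure $123$ is the same for every $\delta$ and every finite variance.

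\begin{remark}
By symmetry, under the conditions of Theorem \ref{th:explicit} the mean difference at time $N$ is within $\delta$ of $\Delta$ with probability at least $1-2\alpha$, provided that $N$ is almost surely finite. This includes Cauchy noise, for which the sample mean is not even consistent.
\end{remark}

\begin{remark}
Suppose that there are $r$ systems, the best leads by at least $\delta$, and every pair satisfies Assumption \ref{ass:sym}. Run \eqref{eq:rule} for each pair at level $\alpha/(r-1)$. When a pair stops and both members are still present, eliminate the one with the smaller sample mean. The best system takes part in $r-1$ comparisons, so by Theorem \ref{th:explicit} it is eliminated with probability at most $\alpha$.
\end{remark}

\subsection{The Smallest Correction}\label{sec:sharp}

The constant $40$ was chosen to keep the proof short. The next theorem identifies the best constant for rules of the form \eqref{eq:rule} when $\alpha$ is small.

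\begin{theorem}\label{th:sharp}
i) For all $\alpha\in(0,1)$, $c\ge\frac53\log(1/\alpha)$ and $m\ge2$,
$$p^*(\alpha,c,m)\le\frac{C\alpha}{\sqrt{\log(1/\alpha)}}.$$
ii) Fix $m\ge2$ and $0\le a<5/3$. There are a symmetric two-point distribution and an $\eta>0$ such that $p\ge\alpha^{1-\eta}$ for all sufficiently small $\alpha$ and all $c\le a\log(1/\alpha)$.
\end{theorem}

We note two consequences. First, there is an absolute constant $c_0$ such that
$$c=\tfrac53\log(1/\alpha)+c_0$$
gives $p^*\le\alpha$ for every $\alpha\le0.1$. Indeed, take $c_0=40C^2$, and use Theorem \ref{th:sharp} when $h\ge C^2$ and Theorem \ref{th:explicit} otherwise. We have not computed $C$. Second, let $z_\alpha$ be the upper $\alpha$ quantile of the standard normal distribution, and apply part i) with $z_\alpha^2/2$ in place of $h$. This shows that the central limit theorem rule, corrected by $5z_\alpha^2/6$, has PIS at most a constant multiple of $\alpha$, uniformly in $\alpha\le0.1$, in $\delta$ and in the symmetric distribution.

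The number $5/3$ comes from the second term of the rate function of a fair sign,
$$H(x):=\frac{1+x}2\log(1+x)+\frac{1-x}2\log(1-x)=\sum_{i\ge1}\frac{x^{2i}}{2i(2i-1)},\qquad0\le x\le1.$$
We prove part ii) now, and part i) in \S\ref{sec:upper}.

\begin{proof}[Proof of Theorem \ref{th:sharp} ii)]
Let $Y=\pm1/x$ with equal probabilities, where $0<x<1$. Let $n\ge m$ be the smallest integer with
$$n\ge2h\frac{n}{n-1}(x^{-2}-1)+ah.$$
Suppose that $\bar Y(j)>1$ for all $j\le n$. Then $S^2(n)<\frac n{n-1}(x^{-2}-1)$, so the rule stops by time $n$, and it errs. A sequence with positive sum has a cyclic shift whose partial sums are all positive. Applying this to $Y_k-1$ gives $p\ge P(\bar Y(n)>1)/n$. By Cram\'er's theorem, as $\alpha\to0$, the right side is $\alpha^{\gamma+o(1)}$, where
$$\gamma=(2x^{-2}-2+a)H(x)=1-\tfrac12\left(\tfrac53-a\right)x^2+O(x^4).$$
For small $x$, we have $\gamma<1$.
\end{proof}

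\subsection{The Rule without Correction}\label{sec:floor}

The usual protection against stopping too soon is a minimum sample size $m$, with $c=0$. The following theorem determines how well it works.

\begin{theorem}\label{th:floor}
There is an absolute constant $\alpha_0>0$ such that, for $\alpha\le\alpha_0$ and $m\ge h^{3/2}$,
$$\frac1C\,\frac{\alpha}{\sqrt h}\exp\left(\frac{5h^2}{3m}\right)\le p^*(\alpha,0,m)\le C\,\frac{\alpha}{\sqrt h}\exp\left(\frac{5h^2}{3m}\right).$$
\end{theorem}

Thus the guarantee $p^*\le\alpha$ sets in at $m\sim\frac{10}3h^2/\log h$. This is of larger order than the additive correction of Theorem \ref{th:sharp}.

\begin{proof}[Proof of the lower bound in Theorem \ref{th:floor}]
We assume only that $h\ge1$ and $m\ge200h$. Let $Y=\pm1/x$ with $x^2=2h/(m-1+2h)$. Then $x\le0.1$ and $h\le mx^2\le2h$. If $\bar Y(m)>1$, then $2hS^2(m)<m$, so the rule stops at $m$ and errs.

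Consider the first $\lceil1/x\rceil$ possible values $s>x$ of the average of $m$ signs. They satisfy $s\le x+4/(mx)\le5x$, and hence $mH(s)\le mH(x)+C$. By Stirling's formula, each has probability at least $C^{-1}m^{-1/2}e^{-mH(s)}$. Thus $p\ge C^{-1}h^{-1/2}e^{-mH(x)}$. Expanding,
$$mH(x)=h-\frac{2h^2}m+\frac{h^2}{3m}+O\left(1+\frac{h^3}{m^2}\right).$$
Therefore
\begin{equation}\label{eq:lower}
p^*(\alpha,0,m)\ge\frac1C\,\frac\alpha{\sqrt h}\exp\left(\frac{5h^2}{3m}-\frac{Ch^3}{m^2}\right).
\end{equation}
The last term in the exponent is bounded when $m\ge h^{3/2}$.
\end{proof}

We can now read off the worst-case behavior along the sequences that define the moderate deviation regime.

\begin{corollary}\label{cor:beta}
Let $\delta\to0$ with $\log(1/\alpha)\delta^{(1-2\beta)/\beta}=L$, where $L>0$ and $\beta\in(1/3,1/2)$ are fixed. Then $p^*(\alpha,0,\lceil1/\delta\rceil)/\alpha$ tends to $0$ if $\beta\ge2/5$, and to $\infty$ if $\beta<2/5$.
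\end{corollary}

\begin{proof}[Proof of Corollary \ref{cor:beta}]
Here $h/m\to0$ and $h^2/m\sim L^2\delta^{5-2/\beta}$. If $\beta\ge2/5$, the latter is bounded, and we apply Theorem \ref{th:floor}. Otherwise it grows like a positive power of $h$, and we apply \eqref{eq:lower}.
\end{proof}

In the lower bounds, one of the systems may be taken to be constant. They therefore also apply to the rule that uses the sum of the two sample variances. Our upper bounds are for the paired variance only.

\subsubsection{Proof of the upper bounds in Theorems \ref{th:sharp} and \ref{th:floor}}\label{sec:upper}

We need two lemmas. The first is Efron's bound \cite{Efron}, with an extra factor obtained by exponential tilting as in \cite{Talagrand}.

\begin{lemma}\label{lm:signs}
Let $a_1,\dots,a_n$ be real numbers, not all zero, and let $0<x\le1$. Then
$$P\left(\sum_{i=1}^na_i\epsilon_i\ge x\Big(n\sum_{i=1}^na_i^2\Big)^{1/2}\right)\le e^{-nH(x)}.$$
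If $x\le1/2$, the right side can be replaced by $Ce^{-nH(x)}/(x\sqrt n)$.
\end{lemma}

The second lemma is where the common distribution of the samples enters. It says that, up to time $T$, the process
$$g_n:=\frac{2h(V_n-B(n))}{n}$$
spends a bounded expected time near a given level, whatever that distribution is.

\begin{lemma}\label{lm:occ}
For $u>2$, let $I_n(u):=\{T\ge n,\ u-2\le g_n\le u+1\}$. Then $\sum_nP(I_n(u))\le C$, where the sum is over all $n\ge n_0$ with $u+1\le\min\{n/10,\,5n^{4/5}\}$.
\end{lemma}

We treat the two theorems together. Put $(c',\rho)=(5h/3,\,0)$ for Theorem \ref{th:sharp}, and $(c',\rho)=(0,\,5h^2/(3m))$ for Theorem \ref{th:floor}. We must show that $p\le C\alpha e^\rho/\sqrt h$. We may assume that $h$ exceeds a large absolute constant, since otherwise $p\le1$ suffices.

For an integer $j\ge0$, let $u=2h+j$ and $x^2=u/(n-c'+u)$. By \eqref{eq:stop},
\begin{equation}\label{eq:incl}
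\{N=n,\ U_n>0,\ 2h\bar Y(n)^2\ge u\}\subset\{U_n\ge x\sqrt{nV_n}>0\}.
\end{equation}
Comparing coefficients of power series gives $2H(x)\ge x^2/(1-x^2/6)+x^6/30$. Hence
\begin{equation}\label{eq:rate}
nH(x)\ge\frac{nu}{2(n-c'+5u/6)}+\frac{nx^6}{60}.
\end{equation}

We first consider $n<h^{5/4}$, which occurs only in Theorem \ref{th:sharp}. Take $j=0$. The first term in \eqref{eq:rate} equals $h$, and $x^2\ge h/n$. So $nH(x)\ge h+\sqrt h/60$. By Lemma \ref{lm:signs}, errors at these times have total probability at most $h^{5/4}\alpha e^{-\sqrt h/60}\le C\alpha/\sqrt h$.

Now let $n\ge h^{5/4}$ and $j\le J_n:=\lceil n^{4/5}\rceil$. Then $u\le4n^{4/5}$, so $u/n$ is small. From \eqref{eq:rate} and $1/(1+s)\ge1-s$,
\begin{equation}\label{eq:rate2}
nH(x)\ge h+\frac j2-\frac{u(5u/6-c')}{2n}\ge h-\rho+\frac j4.
\end{equation}
To check the second inequality, note that the subtracted term is $5uj/(12n)$ when $c'=5h/3$. It is $5h^2/(3n)+5j(4h+j)/(12n)$ when $c'=0$, and $n\ge m$.

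Taking $j=J_n$ in \eqref{eq:incl} and \eqref{eq:rate2}, we see that errors with $2h\bar Y(n)^2\ge2h+J_n$ have total probability at most
$$\alpha e^\rho\sum_{n\ge h^{5/4}}e^{-J_n/4}\le\frac{C\alpha e^\rho}{\sqrt h}.$$

It remains to bound the probabilities of the events
$$A_{n,j}:=\{N=n,\ U_n>0,\ u\le2h\bar Y(n)^2<u+1\},\qquad n\ge h^{5/4},\ 0\le j<J_n.$$
Here $x\le1/2$ and $nx^2\ge h$. The second part of Lemma \ref{lm:signs} gives
\begin{equation}\label{eq:cond}
P(A_{n,j}\mid\mathcal G)\le\frac{C\alpha e^{\rho-j/4}}{\sqrt h}.
\end{equation}
The centered sum of squares $Q_n=V_n-n\bar Y(n)^2$ is nondecreasing in $n$. If $N=n>n_0$, we therefore have
$$B(n)-n/h\le B(n-1)<Q_{n-1}\le Q_n\le B(n).$$
This says that $2h\bar Y(n)^2-2\le g_n\le2h\bar Y(n)^2$. Since $T\ge N$, it follows that $A_{n,j}\subset I_n(2h+j)$ for $n>n_0$. The event $I_n(2h+j)$ belongs to $\mathcal G$, and the pairs $(n,j)$ under consideration satisfy the restriction in Lemma \ref{lm:occ}. We apply that lemma for each $j$, and count the single time $n=n_0$ separately. By \eqref{eq:cond},
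$$\sum_{n,j}P(A_{n,j})\le\frac{C\alpha e^\rho}{\sqrt h}\sum_{j\ge0}e^{-j/4}\Big(1+\sum_nP(I_n(2h+j))\Big)\le\frac{C\alpha e^\rho}{\sqrt h}.$$
This completes both proofs. \qed

\section{Comparison with Other Sampling Rules}\label{sec:compare}

Two other moderate deviation rules appear in \cite{DZ}. One uses the true variance. The other stops each system according to its own sample variance, which is convenient for parallel simulation. We next show that no choice of $c$ and $m$ gives either of them the guarantee of Theorem \ref{th:explicit}. We also show that neither symmetry nor the common distribution can be dropped from that theorem.

\begin{proposition}\label{pr:fail}
Fix any $\alpha$, $\delta$, $c$ and $m$.
\begin{itemize}
\item[i)] If $S^2(n)$ in \eqref{eq:rule} is replaced by the true variance, the supremum of the PIS over bounded symmetric $Y$ is at least $e^{-1/(2h)}/(4h)$.
\item[ii)] Suppose that system $i$ is stopped at $\inf\{n\ge m:n\ge4hS_i^2(n)/\delta^2+c\}$, where $S_i^2(n)$ is its own sample variance. The supremum of the PIS over independent bounded systems that differ by a shift of $\delta$ is at least $1/4$.
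\item[iii)] If Assumption \ref{ass:sym} is replaced by $E[Y]=0$, the supremum of the PIS of \eqref{eq:rule} is $1$.
\item[iv)] If the $Y_k$'s are independent and symmetric but not identically distributed, the PIS of \eqref{eq:rule} can equal $1/2$.
\end{itemize}
\end{proposition}

\begin{proof}[Proof of Proposition \ref{pr:fail}]
i) For large $n$, let $\pi_n=(n-c)/(2h(n+1)^2)$. Let $Y=\pm(n+1)$ with probability $\pi_n/2$ each, and $Y=0$ otherwise. The rule draws exactly $n$ pairs. It errs if exactly one $Y_k$ is nonzero and that one is positive. This has probability $\frac12n\pi_n(1-\pi_n)^{n-1}\to e^{-1/(2h)}/(4h)$.

ii) Let $X_{1,k}=1+A\zeta_{1,k}$ and $X_{2,k}=A\zeta_{2,k}$, where the $\zeta_{i,k}$'s are i.i.d.\ Bernoulli$(\pi)$ and $(1-\pi)^{n_0}=1/2$. With probability $1/4$, the first $n_0$ of the $\zeta_{1,k}$'s all vanish and the first $n_0$ of the $\zeta_{2,k}$'s do not. On this event, system 1 reports the mean $1$. By the law of large numbers, the averages of the $\zeta_{2,k}$'s from time $n_0$ on have a positive infimum. So the mean reported by system 2 tends to infinity with $A$.

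iii) Let $Y=2$ with probability $1-\varepsilon$, and $Y=-2(1-\varepsilon)/\varepsilon$ otherwise. The PIS is at least $(1-\varepsilon)^{n_0}$.

iv) Take deterministic $|Y_k|$'s such that $V_n=B(n)+4n$ for $n\ge n_0$. Then $N$ is the first $n\ge n_0$ with $|\bar Y(n)|\ge2$. Since $Y_n^2=O(n)$ and $V_n\sim n^2/(2h)$, Lindeberg's theorem gives a nondegenerate normal limit for $\bar Y(n)$. By the zero-one law, $\limsup_n\bar Y(n)=\infty$. Hence $N<\infty$, and the two signs of $\bar Y(N)$ are equally likely.
\end{proof}

For $\alpha=0.05$, $0.01$ and $0.001$, the bound in part i) exceeds $0.070$, $0.048$ and $0.033$, respectively. Under Assumption \ref{ass:sym}, estimating the variance is therefore safer than using its true value. One large observation can decide a comparison of fixed length. In \eqref{eq:rule}, the same observation also raises $S^2(n)$ and postpones the decision.

\appendix
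\section{Proofs}\label{app}

\begin{proof}[Proof of Lemma \ref{lm:size}]
We have $T<\infty$ whenever $\liminf_nV_n/n^2=0$. If $E|Y|<\infty$, then
$$\frac{V_n}{n^2}\le\frac{\max_{k\le n}|Y_k|}{n}\cdot\frac{\sum_{k\le n}|Y_k|}n\to0\quad\mbox{almost surely.}$$
If $Y$ is Cauchy, then $V_n/n^2$ converges in distribution to a positive stable law of index $1/2$, which charges every interval $(0,\varepsilon)$. The zero-one law then gives $\liminf_nV_n/n^2=0$.

Now let $m=2$, and let $N'=\min\{N,r\}$ for an integer $r\ge2$. Either $N'=2$, or the stopping condition failed at time $N'-1$. In both cases $(N'-2)(N'-1-c)\le2hV_{N'}$. By Jensen's inequality and Wald's identity,
$$(E[N'])^2-(c+3)E[N']\le2h\sigma^2E[N'].$$
Divide by $E[N']$ and let $r\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:signs}]
By continuity we may assume $x<1$. Let $s=\tanh^{-1}x$, so that $H(x)=sx-\log\cosh s$. Rescale the $a_i$'s so that $\sum_ia_i^2=ns^2$, and put $W=\sum_ia_i\epsilon_i-nsx$. Let $\tilde E$ denote expectation when the signs are independent and $\epsilon_i=\pm1$ with probability $e^{\pm a_i}/(2\cosh a_i)$. The probability in question equals
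$$e^{-nH(x)-\Gamma}\,\tilde E[e^{-W};W\ge0],\qquad\mbox{where }\Gamma=n\log\cosh s-\sum_i\log\cosh a_i.$$
The function $\chi(v)=\log\cosh\sqrt v$ is concave, and
$$\Gamma=\sum_i\left(\chi(s^2)+\chi'(s^2)(a_i^2-s^2)-\chi(a_i^2)\right).$$
Every term is nonnegative, which proves the first bound.

Now let $x\le1/2$. Then $\chi'(s^2)=x/(2s)\ge0.45$, and $\chi(s^2)\ge s^2\chi'(s^2)$. So a term with $|a_i|>4$ is at least $0.45a_i^2-|a_i|\ge0.2a_i^2$. If these indices carry at least half of $\sum_ia_i^2$, then $e^{-\Gamma}\le e^{-0.1nx^2}\le C/(x\sqrt n)$, and we are done.

Otherwise, the summands with $|a_i|\le4$ have total variance at least $ns^2/(2\cosh^24)$ under the tilted law. By the Berry--Esseen theorem, their sum falls in any given unit interval with probability at most $C/(x\sqrt n)$. By independence the same holds for $W$. Summing over the intervals $[i,i+1)$, $i\ge0$, gives $\tilde E[e^{-W};W\ge0]\le C/(x\sqrt n)$.
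\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:occ}]
Write $I_n=I_n(u)$ and $K=\lceil10(u+1)\rceil$. Define
$$R_n:=\{V_{n+i}-V_n\le0.9\,b_ni\ \mbox{ for }1\le i\le K\}.$$
On $I_n\cap R_n$, \eqref{eq:slope} and $b_n\ge n/(2h)$ give
$$g_{n+i}\le\frac n{n+i}(u+1-0.1i),\qquad1\le i\le K.$$
Hence $T\le n+K$, and $g_{n+i}<u-2$ for $30<i\le K$. So no $I_{n'}$ with $n'>n+30$ occurs. It follows that at most $31$ of the events $I_n\cap R_n$ occur. Since $R_n$ is independent of $I_n$,
\begin{equation}\label{eq:last}
\sum_{n\ge n_0}P(I_n)P(R_n)\le31.
\end{equation}

Fix $n$ in the range of the lemma, and let $Z_k=\min\{Y_k^2,Kb_n\}$. Suppose first that $E[Z_1]\le0.8b_n$. The running averages of $Z_{n+1},Z_{n+2},\dots$ form a reverse martingale. By Doob's inequality, with probability at least $1/9$ none of them exceeds $0.9b_n$. In that case none of the first $K$ terms has been truncated, and $R_n$ occurs. By \eqref{eq:last}, these values of $n$ contribute at most $279$ to $\sum_nP(I_n)$.

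Suppose next that $E[Z_1]>0.8b_n$. On $I_n$, since $u+1\le n/10$,
$$\sum_{k=1}^nZ_k\le V_n\le\frac{n(n-c+u+1)}{2h}\le0.6\,nb_n\le\frac34\,nE[Z_1].$$
The multiplicative Chernoff bound for variables in $[0,Kb_n]$ gives
$$P(I_n)\le\exp\left(-\frac{nE[Z_1]}{32Kb_n}\right)\le\exp\left(-\frac n{40K}\right).$$
As $K\le51n^{4/5}$, the sum of these bounds over $n$ is at most an absolute constant.
\end{proof}

\end{document}
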